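# Schur decomposition of commutative diagrams of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex square matrices placed on the edges of a directed graph can always be brought to upper-triangular form, by unitary changes of bases at the vertices, exactly when the graph is a pseudoforest. We ask what happens when the matrices form a commutative diagram. For connected diagrams whose relations satisfy Adian's cycle-free condition, we prove that the Schur form always exists if the fundamental group of the diagram is abelian. We prove the converse for such diagrams when they are graded. The matrices may be singular. In particular, every doubly periodic commutative array of square matrices has a Schur form, whereas a triply periodic array with all periods at least two need not have one. The main tool is a linear criterion for the existence of a common eigenvector of a representation of an arbitrary finite directed graph.

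## 1. Introduction

Schur's theorem on unitary triangularization has two classical kinds of extension to several matrices. The first allows different unitary matrices on the two sides. It gives the generalized Schur form of a pencil and the periodic Schur form [5]. Dmytryshyn [8] found the limit of this approach: if the matrices are associated with the edges of a directed graph, then the Schur form always exists if and only if each component of the graph is a *pseudotree*, i.e., has at most one cycle.

The second kind of extension imposes relations: commuting matrices have a common Schur form [10, Theorem 2.3.3]. Thus commutativity removes the smallest obstruction of [8], a vertex with two loops. This suggests the question studied here: *which commutative diagrams of matrices have a Schur form?*

Let $G=(V,E)$ be a finite directed graph, possibly with loops and multiple edges. Paths may repeat vertices and edges. A *diagram* $X$ is such a graph together with finitely many *relations* $p=q$, where $p$ and $q$ are directed paths of positive length with a common start and a common end. We regard $X$ as a 2-complex, with one face attached along $pq^{-1}$ for each relation, and write $\pi_1(X)$ for its fundamental group.

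A *collection of order $n$* on $X$ consists of complex $n\times n$ matrices $A_e$, $e\in E$, with $A_p=A_q$ for every relation. Here $A_p$ is the product along $p$. The collection *has a Schur form* if there are unitary matrices $U_v$ such that
$$U_v^HA_eU_u \text{ is upper-triangular for every edge } e\colon u\to v.$$
We say that $X$ has the *Schur property* if all collections on $X$, of all orders, have a Schur form.

The *out-link* of a vertex $v$ is the following undirected graph. Its vertices are the edges starting at $v$, and each relation $p=q$ starting at $v$ joins the first edge of $p$ to the first edge of $q$. The *in-link* is defined in the same way from the edges and relations ending at $v$, using last edges. We call $X$ an *Adian diagram* if all out-links and in-links are forests, so that in particular they have no loops or multiple edges. For one vertex this is Adian's cycle-free condition on a semigroup presentation [1].

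We call $X$ *graded* if its edges can be given positive weights so that the two sides of each relation have equal weight. This holds if the two sides always have equal length, and also if $G$ has no directed cycles.

**Example 1.1.** Let $P_k$ and $C_k$ be the directed path and the directed cycle with $k$ vertices. We regard a Cartesian product of graphs as a diagram in which all squares commute. For instance, a collection on $C_k\times C_l$ is a doubly periodic array
$$B_{i+1,j}A_{ij}=A_{i,j+1}B_{ij},\qquad i\in\mathbb Z/k,\quad j\in\mathbb Z/l. \tag{1}$$

| | Diagram | $\pi_1$ | Adian | Schur property |
|---|---|---|---|---|
| (a) | pseudotree, no relations | $1$ or $\mathbb Z$ | yes | yes [8] |
| (b) | two commuting loops | $\mathbb Z^2$ | yes | yes [10] |
| (c) | $C_k\times C_l$ | $\mathbb Z^2$ | yes | yes |
| (d) | pseudotree $\times\,P_k$, pseudotree $\times\,C_k$ | abelian | yes | yes |
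| (e) | $P_3\times P_3\times P_2$ | $1$ | no | no |
| (f) | $C_k\times C_l\times C_m$, $\ k,l,m\ge2$ | $\mathbb Z^3$ | no | no |

Rows (c)–(f) are proved in Theorem 2.10.

We show that a connected Adian diagram with abelian fundamental group has the Schur property (Theorem 2.1). For graded Adian diagrams this condition is also necessary (Theorem 2.8). With no relations, we recover the complex square case of [8]. We also determine exactly which diagrams on a torus, and which rectangular or periodic grids of any dimension, have the Schur property (Theorems 2.9 and 2.10).

The proof connects two objects that have been studied for graphs without relations. One is the space of sections of a representation, due to Seigal, Harrington and Nanda [14]. The other is the set of common eigenvectors, called singular vectors by Muller, Nanda and Seigal [12], who describe it for generic representations. Their result does not cover our problem, since a generic representation of order $n\geq 2$ has no common eigenvector once $|E|>|V|$. Theorem 2.2 characterizes the existence of a common eigenvector of *any* representation by sections on an abelian covering graph. It is in the spirit of Shemesh's linear test for two square matrices [15].

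## 2. Schur form of commutative diagrams

We state the existence theorem first, then develop its proof, and finally show that the hypotheses are sharp in several senses.

**Theorem 2.1.** *Let $X$ be a connected Adian diagram with abelian $\pi_1(X)$. Then every collection of complex $n\times n$ matrices on $X$ has a Schur form.*

*Remark 1.* For nonsingular matrices the theorem is easy and needs no condition on the links. One transforms the matrices of a spanning tree to identities, triangularizes the remaining commuting matrices, and applies the $QR$ decomposition to the transformations.

The singular case does not follow by continuity. For example, let the graph be the product of the Kronecker quiver and $P_2$, and let $n=1$. The relations are $ga_1=b_1f$ and $ga_2=b_2f$. Every nonsingular collection satisfies $a_1b_2=a_2b_1$, but the collection $a_1=b_2=1$, $a_2=b_1=f=g=0$ does not. Row (e) above shows that singular matrices can destroy the Schur form even when $\pi_1(X)$ is trivial.

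### Common eigenvectors

In this subsection there are no relations, and $G$ need not be connected. A *representation* $A$ of $G$ consists of finite-dimensional complex spaces $\mathcal V_v$, of arbitrary dimensions, and linear maps $A_e\colon\mathcal V_u\to\mathcal V_v$ for the edges $e\colon u\to v$.

A *partial eigenvector* with support $S\neq\emptyset$ is a family of lines $L_v\subset\mathcal V_v$, $v\in S$, such that $A_eL_u\subset L_v$ for every edge $e\colon u\to v$. Here $L_v=0$ for $v\notin S$. It is *initial* if no edge enters $S$ from $V\setminus S$. It is a *common eigenvector* if $S=V$.

Let $\Gamma$ be a finitely generated abelian group, and choose $\gamma_e\in\Gamma$ for each $e\in E$. The covering graph $\widetilde G$ has vertex set $V\times\Gamma$, and an edge $(u,g)\to(v,g+\gamma_e)$ for each $e\colon u\to v$ and $g\in\Gamma$. Every directed graph on whose vertices $\Gamma$ acts freely, with quotient $G$, has this form.

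We lift $A$ to $\widetilde G$. A *section* on a set $F$ of vertices is a family of vectors $x_z\in\mathcal V_z$, $z\in F$, such that $A_ex_z=x_{z'}$ for every edge $e\colon z\to z'$ with both ends in $F$.

**Theorem 2.2.** *If every nonempty finite set of vertices of $\widetilde G$ carries a nonzero section, then $A$ has a common eigenvector. The converse holds when $\Gamma=\mathbb Z^E$ and the $\gamma_e$ form its standard basis.*

For $c\in\mathbb R^E$, let $G^c$ be the graph with vertex set $V$ and those edges for which $c_e=0$. If an edge with $c_e<0$ ends at $v$, put $\mathcal W_v=0$. Otherwise let $\mathcal W_v\subset\mathcal V_v$ be the common kernel of the maps $A_e$ over the edges that start at $v$ and have $c_e>0$.

Let $\mathcal V^c_v$ consist of those $x\in\mathcal V_v$ for which $A_px\in\mathcal W_{v'}$ for every directed path $p\colon v\to v'$ in $G^c$, including the trivial path. These spaces form a representation $A^c$ of $G^c$. It depends only on the signs of the $c_e$.

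The iteration in the next proof is modelled on Langton's elementary modifications [11].

**Lemma 2.3.** *Suppose that $A$ has no initial partial eigenvector. Then for every $a\in\mathbb R^E$ there is $w\in\mathbb R^V$ such that $A^c$ has no initial partial eigenvector, where $c_e=a_e+w_v-w_u$ for $e\colon u\to v$.*

*Proof.* First let $a$ be integral, and suppose that no $w$ works. Start with $w=0$. At step $t=1,2,\dots$, choose an initial partial eigenvector $L^t$ of the current $A^c$, with support $S_t$, and subtract $1$ from $w_v$ for all $v\in S_t$. By the definitions, at the beginning of step $t$ every edge $e\colon u\to v$ of $G$ satisfies the following.

- (i) If $v\in S_t$, then $c_e\ge0$. If in addition $u\notin S_t$, then $c_e>0$.
- (ii) If $c_e>0$, then $A_eL^t_u=0$. If $c_e=0$, then $A_eL^t_u\subset L^t_v$.

The step lowers $c_e$ by one if $e$ enters $S_t$, raises it by one if $e$ leaves $S_t$, and otherwise does not change it. By (i), only positive values are lowered. So $c_e$ is bounded below, and once it is nonnegative it stays nonnegative.

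Let $S\ne\emptyset$ be the set of vertices that lie in infinitely many $S_t$. No edge enters $S$, since its $c_e$ would tend to $-\infty$. Every edge starting in $S$ eventually has $c_e\ge0$: this follows from (i) if it ends in $S$, and otherwise $c_e\to+\infty$. Choose $t_0$ such that, for all $t\ge t_0$, these inequalities hold and $S_t\subset S$. Then choose $t_1$ with $S=S_{t_0}\cup\dots\cup S_{t_1}$.

For $v\in S$, let $t(v)$ be the last $t\le t_1$ with $v\in S_t$, and put $L_v=L_v^{t(v)}$. Consider an edge $e\colon u\to v$ with $u\in S$ and $A_eL_u\ne0$. By (ii), at step $t(u)$ we have $c_e=0$ and $A_eL_u=L_v^{t(u)}$. Thus $v\in S_{t(u)}$, and this step does not change $c_e$. For $t(u)<t\le t_1$ we have $u\notin S_t$, so (i) shows inductively that $v\notin S_t$ and that $c_e$ stays zero. Hence $t(v)=t(u)$ and $A_eL_u=L_v$. So $L$ is an initial partial eigenvector of $A$, a contradiction.

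Scaling gives the lemma for rational $a$. For a fixed sign pattern of $c$, consider the set of $a$ for which some $w$ produces this pattern. By Fourier–Motzkin elimination, it is defined by rational linear equations and strict inequalities. The set of $a$ for which the lemma fails is therefore a finite union of sets defined in this way. Each such set, if nonempty, contains a rational point. So the union is empty. ∎

The last step of the next proof adapts the argument with large balls of Bieri and Strebel [4].

**Lemma 2.4.** *Suppose that $A$ has no initial partial eigenvector. Then every vertex of $\widetilde G$ lies in a finite set that carries no nonzero section.*

*Proof.* We use induction on the rank $d$ of $\Gamma$. Fix an epimorphism $g\mapsto\bar g$ from $\Gamma$ to $\mathbb Z^d$, and let $|g|$ be the Euclidean norm of $\bar g$. The sets $D_r=\{(v,g):|g|\le r\}$ are finite.

*Step 1. There is $\rho>0$ such that, for all $r\geq0$, every section on $D_{r+\rho}$ vanishes on $D_r$.*

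Let $P$ be the matrix, over the group algebra $\mathbb C[\Gamma]$, of the map
$$(x_v)_{v\in V}\mapsto(A_ex_u-\tau^{\gamma_e}x_v)_{e\colon u\to v},$$
where $\tau^\gamma$ denotes $\gamma$ as an element of $\mathbb C[\Gamma]$. If $P$ is evaluated at a character $\Gamma\to\mathbb C\setminus\{0\}$, then any nonzero vector in its kernel spans an initial partial eigenvector. So $P$ has full column rank at every character. By the Nullstellensatz its maximal minors generate the unit ideal. Hence $P$ has a left inverse $P'$ over $\mathbb C[\Gamma]$.

Let $\tau^\gamma$ act on functions on $\Gamma$ by $(\tau^\gamma x)(g)=x(g+\gamma)$. The identity $x=P'Px$ expresses $x_{(v,g)}$ linearly through the residuals $A_ex_z-x_{z'}$ of edges whose ends lie within a fixed distance $\rho$ of $g$. This proves the claim. It also proves the lemma for $d=0$, since then $D_0$ contains all vertices. Assume from now on that $d\ge1$.

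For finite sets $F$ and $B$, say that $F$ is *forced by* $B$ if every section on $F\cup B$ that vanishes on $B$ also vanishes on $F$. Two rules follow directly.

- If each $F_i$ in a finite family is forced by $B_i$, then $\bigcup F_i$ is forced by $\bigcup B_i$.
- If $F$ is forced by $B$, $B\subset F'$, and $F'$ is forced by $B'$, then $F\cup F'$ is forced by $B'$.

*Step 2. For each unit vector $h\in\mathbb R^d$ there is a finite set $F_h\supset V\times\{0\}$ that is forced by a finite set $B_h\subset\{(v,g):\langle h,\bar g\rangle>\rho+1\}$.*

Apply Lemma 2.3 with $a_e=\langle h,\bar\gamma_e\rangle$, and put $f(v,g)=\langle h,\bar g\rangle+w_v$. Along every lift of $e$, the function $f$ changes by $c_e$. Since the spaces are finite-dimensional, there is $m$ such that paths of length at most $m$ suffice in the definition of all $\mathcal V_v^c$.

Fix a vertex $z$, and let $\Lambda$ be the subgraph induced on the level set $\{f=f(z)\}$. The group $\{g:\langle h,\bar g\rangle=0\}$ has rank less than $d$. It acts freely on $\Lambda$, and the quotient is a union of components of $G^c$. By induction, $z$ lies in a finite set $F_0\subset\Lambda$ that carries no nonzero section of $A^c$.

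Let $F$ consist of the ends of the directed paths in $\Lambda$ of length at most $m$ that start in $F_0$. Let $B$ consist of those neighbours of $F$ at which $f>f(z)$. Take a section $x$ of $A$ on $F\cup B$ that vanishes on $B$. An edge with $c_e<0$ that ends in $F$ starts in $B$, and an edge with $c_e>0$ that starts in $F$ ends in $B$. So the values of $x$ on $F$ lie in the spaces $\mathcal W_v$. Consequently its values on $F_0$ lie in the spaces $\mathcal V_v^c$. Thus $x$ vanishes on $F_0$, and therefore on $F$. So $F$ is forced by $B$.

Choose $\eta>0$ not exceeding any nonzero $|c_e|$. Then $f\ge f(z)+\eta$ on $B$. By the first rule, any finite subset of $\{f\ge T\}$ lies in a finite set forced by a subset of $\{f\ge T+\eta\}$. By the second rule, we can replace $\eta$ by any of its positive integer multiples. Since $f(v,g)-\langle h,\bar g\rangle$ is bounded, the claim follows.

*Step 3.* The strict inequalities satisfied by the finite set $B_h$ remain true when $h$ is replaced by a nearby unit vector. By compactness, there are finitely many pairs $(F_i,B_i)$ from Step 2 such that, for each unit vector $h$, some $i$ satisfies $\langle h,\bar b\rangle>\rho+1$ for all $(v,b)\in B_i$. Let $C$ bound $|b|$ on all the $B_i$, and take any $r\ge\max(\rho,C^2/2)$.

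For each $g$ with $r<|g|\le r+\rho$, choose the index $i(g)$ for $h=-\bar g/|g|$. For $(v,b)\in B_{i(g)}$ we have
$$|g+b|^2\le|g|^2-2(\rho+1)|g|+C^2\le(|g|-\rho)^2\le r^2 .$$
Hence the translate $B_{i(g)}+g$ lies in $D_r$. The finite set
$$D_r\cup\bigcup_{r<|g|\le r+\rho}(F_{i(g)}+g)$$
contains $D_{r+\rho}$. A section on it vanishes on $D_r$ by Step 1, and then vanishes on every $F_{i(g)}+g$. Since $r$ can be arbitrarily large, the lemma follows. ∎

*Proof of Theorem 2.2.* We use induction on $|V|$. By Lemma 2.4 there is an initial partial eigenvector, with support $S$, say. If $S\neq V$, the subgraph induced on $V\setminus S$ inherits the hypothesis, so it has a common eigenvector. No edge enters $S$, and the edges leaving $S$ annihilate the lines chosen on $S$. Thus the two families together form a common eigenvector of $A$.

Conversely, let $A_e\ell_u=\lambda_e\ell_v$ with all $\ell_v\ne0$, and let $F\subset V\times\mathbb Z^E$ be finite and nonempty. Put $\varphi(g)=\sum_{\lambda_e=0}g_e$. At the vertices of $F$ where $\varphi$ is minimal, set
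$$x_{(v,g)}=\Big(\prod_{\lambda_e\ne0}\lambda_e^{g_e}\Big)\ell_v,$$
and set $x=0$ elsewhere on $F$. This is a nonzero section. ∎

### Sections on Adian diagrams

A *source* is a vertex with no incoming edges, and a *sink* is a vertex with no outgoing edges. A set $Y$ of vertices is *convex* if it contains the vertices of every directed path between two of its elements. We write $Z[Y]$ for the subcomplex of $Z$ formed by the cells all of whose vertices lie in $Y$. We write $Z-v$ when $Y$ omits only $v$.

The Adian condition passes to subcomplexes and to covering complexes. The collapsing argument below is of the kind used in combinatorial Morse theory [3].

**Lemma 2.5.** *Let $Z$ be a finite Adian diagram without directed cycles.*

*(a) $Z$ is homotopy equivalent to a graph. If $Y$ is convex, then the inclusion $Z[Y]\subset Z$ is injective on $H_1$ and, for every base point, on $\pi_1$.*

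*(b) For any collection of order $n$ on $Z$, the space of sections on the whole of $Z$ has dimension at least $n\chi(Z)$, where $\chi$ is the Euler characteristic.*

*Proof.* (a) Let $v$ be a source. An edge starting at $v$ can occur in a relation only as a first edge, so its number of occurrences equals its degree in the out-link. A leaf of the out-link is thus a free edge of a face, and we may collapse that face. Since the out-link is a forest, repeating this removes all faces at $v$. What remains is $Z-v$ with one vertex and some edges attached. So $Z-v\subset Z$ is injective on $\pi_1$ and $H_1$, and by induction $Z$ is homotopy equivalent to a graph. Sinks are treated in the same way.

If $Y$ is convex and $z\notin Y$, then either no directed path leads from $Y$ to $z$, or none leads from $z$ to $Y$. Moving backwards or forwards from $z$, respectively, we reach a source or a sink outside $Y$. Delete it and apply induction.

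(b) Let $v$ be a sink whose in-link has $k$ components. Since the in-link is a forest, $\chi(Z)=\chi(Z-v)+1-k$. For a section $x$ on $Z-v$, the relations show that the vector $A_ex_u$ is the same for all edges $e\colon u\to v$ in one component of the in-link. If $k\ge1$, extending $x$ to $v$ therefore imposes at most $n(k-1)$ linear conditions. If $k=0$, then $x_v$ is arbitrary. The bound follows by induction. ∎

The next lemma is immediate for graded diagrams. In general it belongs to the theory of cycle-free presentations, and we include the argument, which follows Remmers [13].

**Lemma 2.6.** *In an Adian diagram, no closed directed path of positive length is null-homotopic.*

*Proof.* Suppose otherwise. Among all van Kampen diagrams bounded by such paths, choose $D$ with the fewest faces, and then with the fewest edges. It is reduced. Its boundary contains a simple directed cycle, and every simple directed cycle in $D$ bounds a subdiagram. By minimality, $D$ is a disc, and its boundary is its only simple directed cycle.

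The corners at an interior source of $D$ would give a closed walk in an out-link. A closed walk in a forest backtracks, and backtracking here means that two adjacent faces are mirror images. This is impossible in a reduced diagram. Similarly, $D$ has no interior sink.

An interior edge could therefore be prolonged in both directions until it reached the boundary. Together with a boundary arc, this would give a second simple directed cycle. So $D$ is a single face. But the boundary $pq^{-1}$ of a face is not directed. ∎

*Proof of Theorem 2.1.* Let $\widetilde X$ be the universal cover. Its graph is a covering $\widetilde G$ with abelian group $\Gamma=\pi_1(X)$. We check the hypothesis of Theorem 2.2 for a nonempty finite set $F$. We may assume that the subgraph induced on $F$ is connected, since a section can be extended by zero to the other components.

Choose a finite connected subcomplex $Z\subset\widetilde X$ that contains this subgraph and in which all its loops are null-homotopic. The subgraph then lifts to the universal cover $Z'$ of $Z$. Let $F'$ be the lifted vertex set. By Lemma 2.6, $Z$ has no directed cycles, so directed paths in $Z'$ have bounded length.

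Let $Y$ be the set of vertices on directed paths from $F'$ to $F'$, trivial paths included. It is finite and convex, and $Z'[Y]$ is connected. Each loop of $Z'[Y]$ is null-homotopic in some finite subcomplex of $Z'$ containing $Z'[Y]$. By Lemma 2.5(a), it is null-homotopic in $Z'[Y]$. Hence $Z'[Y]$ is homotopy equivalent to a tree.

By Lemma 2.5(b), $Z'[Y]$ carries a nonzero section. This section cannot vanish on $F'$, because every vertex of $Y$ is reached from $F'$ by a directed path in $Y$. It thus gives a nonzero section on $F$.

Theorem 2.2 now provides a common eigenvector $(L_v)$. Choose unitary matrices $U_v$ with first column in $L_v$. Then
$$U_v^HA_eU_u=\begin{bmatrix}\lambda_e&*\\0&A'_e\end{bmatrix}.$$
The matrices $A'_e$ form a collection of order $n-1$ on $X$, and induction on $n$ completes the proof. ∎

### Diagrams without the Schur property

**Lemma 2.7.** *If $X$ is connected and $\pi_1(X)$ has a nonabelian finite quotient, then some collection of unitary matrices on $X$ has no Schur form.*

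*Proof.* The group $\pi_1(X)$ has an irreducible unitary representation $\sigma$ of degree at least two. Fix a spanning tree, let $[e]\in\pi_1(X)$ be the loop determined by the edge $e$, and put $A_e=\sigma([e])^{-1}$. The relations hold, and the tree edges carry identity matrices. The first columns of the $U_v$ in a Schur decomposition would therefore all span one line, invariant under $\sigma$. This is impossible. ∎

**Theorem 2.8.** *A connected graded Adian diagram $X$ has the Schur property if and only if $\pi_1(X)$ is abelian.*

*Proof.* By Theorem 2.1, it remains to treat a nonabelian group $\pi=\pi_1(X)$. Let $X'$ be the cover corresponding to the commutator subgroup $\pi'\neq1$. The weights define a homomorphism $\pi\to\mathbb R$, which vanishes on $\pi'$. So there is a height function on the vertices of $X'$ that increases along each edge by its weight. Hence $X'$ has no directed cycles, and the convex hull of a finite set of vertices is finite.

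Take a loop in $X'$ that is not null-homotopic, and let $Y$ be the convex hull of its vertices. The complex $X'[Y]$ is connected and is not simply connected. By Lemma 2.5(a), its first homology is nonzero and injects into that of every larger finite subcomplex. Therefore $\pi'/\pi''=H_1(X')\ne0$.

Thus $\pi/\pi''$ is a nonabelian finitely generated metabelian group. Finitely generated metabelian groups are residually finite [9], so $\pi$ has a nonabelian finite quotient. Now apply Lemma 2.7. ∎

In the next two classifications, the Adian condition is not assumed.

**Theorem 2.9.** *A diagram whose 2-complex is a torus has the Schur property if and only if it has no source and no sink.*

*Proof.* The out-link and in-link of a vertex are subgraphs of the circle surrounding it. One of them is the whole circle only if the vertex is a source or a sink. If there are no such vertices, the diagram is Adian and Theorem 2.1 applies.

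Suppose that $v$ is a source or a sink. Then $v$ occurs only once on the boundary of each cell containing it, so the torus punctured at $v$ deformation retracts to $X-v$. Thus $\pi_1(X-v)$ is free of rank two. Take the collection on $X-v$ given by Lemma 2.7, and put zero matrices on the edges at $v$. Both sides of every relation involving $v$ vanish. We obtain a collection on $X$ with no Schur form. ∎

**Theorem 2.10.** *(a) The product of a pseudotree, oriented arbitrarily, with a directed path or a directed cycle has the Schur property.*

*(b) Let each of $H_1,\dots,H_d$ be a directed path or a directed cycle with at least two vertices. Then $H_1\times\dots\times H_d$ has the Schur property if and only if either $d\le2$, or $d=3$ and at least two of the factors are $P_2$. In all other cases there is a counterexample of order two.*

*Proof.* (a) Each link is a star or has no edges. The fundamental group is a product of two cyclic groups. So Theorem 2.1 applies.

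(b) The case $d\le2$ follows from (a). So does the case $P_2\times P_2\times H$: the graph of $P_2\times P_2$ is a pseudotree, and we may ignore the relations in its copies.

In the remaining cases we find a subgraph $K$ that has more edges than vertices and contains no directed path of length two. Number the vertices of each factor $0,1,\dots$, and call the sum of the coordinates of a vertex its level.

- If $d\ge4$, the product contains $P_2\times P_2\times P_2\times P_2$. The edges from level 1 to level 2 give 12 edges on 10 vertices.
- If $d=3$ and two factors have at least three vertices, the product contains $P_3\times P_3\times P_2$. The edges from level 2 to level 3 give 11 edges on 10 vertices.
- If $d=3$, one factor is $C_2$, and another has at least three vertices, reduce the first coordinate of the previous subgraph modulo 2. This identifies no vertices of that subgraph.
- If $d=3$ and two factors are $C_2$, the product contains $C_2\times C_2\times P_2$. The edges from even to odd levels give 10 edges on 8 vertices.

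Some component of $K$ has two edges outside a spanning tree. Put $\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ and its transpose on these two edges, similarly to [8]. Put $I_2$ on the other edges of $K$, and zero on all edges outside $K$. Every product along a path of length two is zero, so all squares commute. A Schur form would give a common eigenvector of the two chosen matrices, and they have none. ∎

## 3. Applications and future work

**Doubly periodic Schur decomposition.** For any $n\times n$ matrices satisfying (1), Theorem 2.10 gives unitary matrices $U_{ij}$, with the same periods, such that all
$$U_{i+1,j}^HA_{ij}U_{ij}\qquad\text{and}\qquad U_{i,j+1}^HB_{ij}U_{ij}$$
are upper-triangular. The compatible system $x_{i+1,j}=A_{ij}x_{ij}$, $x_{i,j+1}=B_{ij}x_{ij}$ thus becomes a cascade of scalar systems. The joint eigenvalues of its two monodromy matrices are products of diagonal entries. Likewise, a finite or periodic chain of morphisms between $n\times n$ pencils, regular or singular, can be triangularized together with the pencils.

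**Graded commuting operators.** Let a complex vector space be graded by a finite abelian group, with all components of dimension $n$. Two commuting homogeneous operators, of any degrees, form a collection on a finite cover of the diagram in row (b). Each component of this cover is Adian and has abelian fundamental group. Hence there is a chain of graded subspaces, invariant under both operators, whose $j$th member has all components of dimension $j$. In the language of the McKay correspondence [7], the module is an iterated extension of constellations. By row (f), the corresponding statement for three operators is false.

**Open problems.** The necessity in Theorem 2.8 uses the grading. The relations $ab=ba^2$ and $at=tb$ define an ungraded Adian diagram with one vertex. Its group is Baumslag's nonabelian group all of whose finite quotients are cyclic [2], so Lemma 2.7 does not apply to it. This diagram still lacks the Schur property: put $A_t=0$ and use the two-dimensional irreducible representation of $S_3$ for $a$ and $b$. We do not know whether every connected Adian diagram with nonabelian fundamental group lacks it.

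Unlike [8], we have not treated real or rectangular matrices. Our proof also establishes only existence, and it would be useful to have a numerically stable algorithm for the doubly periodic decomposition.
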